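# Bootstrapping parallel designs to adaptive security: a tight polynomial loss over compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Bouland, Brandão, Docter, Hayden and Xu construct unitary designs secure against parallel queries, and note that multiplying many independent copies gives adaptive security. For classical queries, two copies suffice and no queries are lost. We show that against quantum queries no fixed number of copies achieves this in general, and we determine the worst-case loss.

Fix $r\ge2$. Take $r$ independent ensembles on a compact matrix group, each fooling $k$ parallel queries to a small constant error, with controlled, inverse, conjugate and transpose queries allowed throughout. Their product always withstands $\Omega(k^{(r-1)/(r+1)})$ adaptive queries, and we construct ensembles whose product is broken by $O(k^{(r-1)/(r+1)})$ queries. Thus two factors guarantee only a cube root, and $\Theta(\log k)$ factors are necessary and sufficient to keep all $k$ queries.

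The extremal ensembles imitate a random Boolean function together with a Haar unitary. For the XOR of Boolean functions alone, our attack uses $O(k^{r/(r+2)})$ queries. For the full unitary group we give an attack on two factors with $O(\sqrt k)$ queries. The key step is to plant a bias that amplitude amplification can reuse but parallel repetition cannot.

## 1 Introduction

An approximate $k$-design imitates the Haar measure for algorithms that make $k$ queries. A *parallel* algorithm submits all its queries at once, and its advantage is measured by the diamond norm. An *adaptive* algorithm may use each answer to prepare the next query. Applications often need adaptive security, but parallel security is much easier to prove.

The construction of Chen et al. [CBB+24] illustrates the difference. It lifts random permutations to designs because distinct words in a few random phased permutations look independent. This holds for parallel queries and fails for adaptive ones. For adaptive security, their Appendix C.1 gives a generic conversion: in dimension $N$, the adaptive advantage is at most $4^kN^{4k}$ times the parallel error. One then multiplies independent copies until this factor is paid for. From constant error, that takes order $k\log N$ copies.

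Classically, the conversion is almost free. If two random functions each have error $\epsilon$ against $k$ parallel queries, their XOR has error at most $2\epsilon$ against $k$ adaptive queries [MP04, MPR07]. A similar statement holds for cascades of permutations. It is natural to hope that the quantum conversion can be improved to match.

We show that it cannot, and we find the best possible conversion over compact groups.

### 1.1 Main results

Let $G\le \mathrm U(N)$ be a closed subgroup. An *ensemble* is a probability measure $\nu$ on $G$. A query to $U\in G$ applies
$$O(U)=1\oplus U\oplus \bar U\oplus U^T\oplus U^\dagger .$$
Write $\mathrm{par}_k(\nu)$ and $\mathrm{ad}_k(\nu)$ for the largest advantage in distinguishing $\nu$ from the Haar measure on $G$, using $k$ parallel or adaptive queries respectively. The law of a product of independent samples is $\nu_1*\cdots*\nu_r$. For the diagonal group $\{\pm1\}^N$, this is the usual quantum query model for Boolean functions, and the product is XOR.

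Below, $C$ and $t_0$ are absolute constants. Our main result is an example.

**Theorem 1.1 (Products that few adaptive queries break).** Let $r\ge2$ and $t_0\le t\le k$. There are ensembles $\nu_1,\dots,\nu_r$ on a block-diagonal group $\{\pm1\}^{N_1}\times \mathrm U(N_2)$, with $\log(N_1+N_2)=O(r\log^3k)$, such that
$$\mathrm{par}_k(\nu_i)\le Ck\,t^{-\frac{r+1}{r-1}}\quad\text{for all }i,\qquad \mathrm{ad}_t(\nu_1*\cdots*\nu_r)\ge0.9 .$$

The exponent cannot be improved on any group.

**Theorem 1.2 (Matching security bounds).** Let $r\ge2$, and let $\nu_1,\dots,\nu_r$ be ensembles on any closed $G\le\mathrm U(N)$ with $\mathrm{par}_k(\nu_i)\le\epsilon$. For $1\le t\le k$,
$$\mathrm{ad}_t(\nu_1*\cdots*\nu_r)\le\min\Big\{\,2r\epsilon+9t\,(216\,t/k)^{\frac{r-1}2},\ \ 9t\,(72\epsilon)^{\frac{r-1}2}\Big\}.$$

**Corollary 1.3 (The cost of bootstrapping).** Consider the worst case over all groups and all factors with $\mathrm{par}_k\le\epsilon$.

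1. For fixed $r\ge2$ and fixed $0<\epsilon\le1/(8r)$, reaching advantage $1/2$ against the product takes $\Theta(k^{(r-1)/(r+1)})$ adaptive queries.
2. Let $0<\epsilon\le1/100$ and $k\ge t_0$. The bound $\mathrm{ad}_k\le1/2$ is guaranteed if $r\ge1+\frac{2\log(18k)}{\log(1/(72\epsilon))}$. It is not guaranteed if $2\le r\le1+\frac{2\log k}{\log(C/\epsilon)}$.

A logarithmic number of factors is already necessary for identically distributed Boolean functions.

**Theorem 1.4 (XOR of Boolean functions).** Let $r\ge2$ and $t_0\le t\le k$. There is an ensemble $\nu$ on $\{\pm1\}^N$, with $\log N=O(\log^3k)$, such that
$$\mathrm{par}_k(\nu)\le Ck\,t^{-\frac{r+2}{r}},\qquad \mathrm{ad}_t(\nu^{*r})\ge0.9 .$$

The classical two-factor theorem also fails on the full unitary group.

**Theorem 1.5 (Two unitary designs).** Let $t_0\le t\le k$. There are ensembles $\nu_1,\nu_2$ on $\mathrm U(N)$, with $N=\mathrm{poly}(k)$, such that $\mathrm{par}_k(\nu_i)\le Ck/t^2$ and $\mathrm{ad}_t(\nu_1*\nu_2)\ge0.9$.

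Appendix B treats a single factor with forward queries, the setting of [CBB+24]. For fixed $k$, the optimal conversion factor from the diamond norm is $\Theta_k(N^{2k-2})$.

Some cases remain open. On the full unitary group, our results place the two-factor exponent between $1/3$ and $1/2$. There we have no example for three or more factors, and our two-factor attack uses inverse queries. Our examples concern generic conversion and give no attack on the particular ensemble of [CBB+24].

### 1.2 Proof idea

Suppose one query reveals a defect with amplitude $\rho$. Then $k$ parallel queries find it with probability about $k\rho^2$, so parallel security forces $\rho\lesssim k^{-1/2}$. The corresponding defect of a two-fold XOR has amplitude $\rho^2\lesssim1/k$, too small for amplitude amplification to gain anything. We need a larger defect that cannot be tested $k$ times.

> *A parallel algorithm pays a setup cost for every attempt. An adaptive quantum algorithm pays it once.*

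**An expensive guiding state.** We plant a bias $\rho$ on the edges of a graph of large girth and mask it with signs on the vertices. Reading a vertex sign costs $j$ queries. An adaptive algorithm reads the signs once, in superposition, and then amplifies using only edge queries. A parallel algorithm can afford only about $k/j$ signs in each branch. A VC-dimension argument bounds its advantage by $O(k\rho^2/j)$.

**Saving one factor.** The XOR of $r$ such functions has bias $\rho^r$, which gives Theorem 1.4. For Theorem 1.1, only $r-1$ factors are biased. The algorithm then holds a state with overlap $\rho^{r-1}$ with a secret vector. We hide a small block in each unitary factor so that their product recognizes this vector. Balancing $j=\rho^{-(r-1)}$ against $k\rho^2/j\approx1$ gives $j\approx k^{(r-1)/(r+1)}$.

**Optimality.** An ensemble that fools $k$ parallel queries is statistically close to one whose $t$-query defect has amplitude $O(\sqrt{t/k})$. A hybrid argument shows that each adaptive query to a product makes progress of the order of $r-1$ such amplitudes multiplied together.

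### 1.3 Road map

Section 2 fixes notation and Section 3 collects known tools. Section 4 proves the new lemmas, and Section 5 assembles them. Appendix A proves Theorem 1.5, and Appendix B treats a single factor.

### 1.4 Related work

The closest earlier results are the dimension-dependent conversions of [CBB+24, CDX+24] and the classical composition theorems of [MP04, MPR07]. Cogliati, Patarin and Seurin obtain error $O_r(\epsilon^{r-1})$ for classical $r$-fold cascades, again with no loss in queries [CPS14]. Myers [Mye04] and Pietrzak [Pie05] give counterexamples in the *computational* setting, relative to an oracle and under a hardness assumption respectively. We borrow their idea of secret inputs on which a factor cooperates. We know of no earlier information-theoretic counterexample for quantum queries.

Adaptive security is now known for several specific constructions [MH25, CSBH25, SML+25, HRW26]. Parallel analyses can still be much stronger. Brakerski, Ozer and Silberstein reach about $\sqrt N$ parallel queries for an ensemble whose adaptive analyses reach a small power of $N$ [BOS26].

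Separating setup cost from update cost is the basis of quantum walk search [Amb07, Sze04]. Guiding states for planted problems are used in [SOKB24]. Our security bound combines the hybrid method [BBBV97] with purified oracles, as in [Zha19, MH25, FLM+26].

## 2 Notation

The Haar measure is $\mu$. We write $\|\cdot\|$ for Euclidean and operator norms, $P_X$ for the projector onto $X$, and $\triangle$ for symmetric difference. A function on a basis is identified with the corresponding diagonal matrix. The length of a path is its number of edges.

Advantage is the absolute difference of acceptance probabilities. Thus
$$\mathrm{par}_k(\nu)=\tfrac12\big\|(\mathbb E_\nu-\mathbb E_\mu)\,O(U)^{\otimes k}[\cdot]\,O(U)^{\dagger\otimes k}\big\|_\diamond .$$
Algorithms have an arbitrary finite-dimensional workspace and unlimited computation.

An *anti-representation* satisfies $\varrho(UV)=\varrho(V)\varrho(U)$. We split $O=\pi\oplus\pi'$, where $\pi(U)=1\oplus U\oplus\bar U$ is a representation and $\pi'(U)=U^T\oplus U^\dagger$ is an anti-representation.

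## 3 Preliminaries

### 3.1 The factorization norm and two combinatorial facts

For a finite matrix $M$, let $\gamma_2(M)$ be the least value of $\max_S\|a_S\|\cdot\max_{S'}\|b_{S'}\|$ over factorizations $M(S,S')=\langle a_S,b_{S'}\rangle$. We use these standard properties.

- It is a norm, and it is submultiplicative under entrywise products.
- It does not grow when rows or columns are deleted or repeated.
- For a block-diagonal matrix, it is the maximum over the blocks.
- It equals $1$ on positive semidefinite matrices with unit diagonal.
- It bounds the diamond norm of entrywise multiplication by $M$.

A set family *shatters* $Y$ if its intersections with $Y$ include all subsets of $Y$. Its *VC dimension* is the largest size of a shattered set. This is unchanged by taking the symmetric difference of every member with a fixed set.

**Theorem 3.1 (One-inclusion graphs [HLW94]).** In a finite set family of VC dimension at most $\Delta$, the graph of pairs with $|S\triangle S'|=1$ has an orientation with all out-degrees at most $\Delta$.

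**Theorem 3.2 (Large girth [ES63]).** For all $D,g\ge3$ there is a $D$-regular graph of girth greater than $g$ on $D^{O(g)}$ vertices.

By passing to the bipartite double cover, we may take this graph to be bipartite.

### 3.2 Amplitude amplification

Let $\phi$ be a unit vector, and let $\Lambda,\Pi$ be projectors with $\Lambda\phi=\phi$. For $0<\beta\le1/2$, the *$\beta$-test* applies $(2\Lambda-I)(I-2\Pi)$ to $\phi$ a total of $q=\lfloor\pi/(4\arcsin\beta)\rfloor$ times. It then measures and accepts on outcome $\Pi$.

**Lemma 3.3 (Robust amplification, cf. [BHMT02]).**

1. Suppose a unit vector $\tau$ satisfies $\Pi\tau=\tau$, $\|\Pi\phi-\beta\tau\|\le\eta$ and $\|\Lambda\tau-\beta\phi\|\le\eta$. Then the test accepts with probability $1-O(\beta+\eta/\beta)$.
2. If $\|\Pi\phi\|\le\eta$, it accepts with probability $O(\eta/\beta)$.

*Proof.* For (1), take planar unit vectors $\phi_0,\tau_0$ with inner product $\beta$. The linear map sending them to $\phi,\tau$ has norm $O(1)$. It intertwines their rank-one projectors with $\Lambda,\Pi$ up to error $O(\eta)$. The planar iteration ends within $O(\beta)$ of $\tau_0$, so the true iteration ends within $O(\beta+q\eta)$ of $\tau$. For (2), one iteration moves $\phi$ by at most $2\eta$, so $q$ iterations move it by at most $2q\eta$. ∎

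### 3.3 Purified ensembles

Let $\mathcal P_t\subset L^2(\mu)$ be the polynomials of degree at most $t$ in the entries of $U$ and $\bar U$. Let $J:\mathcal P_t\to L^2(\nu)$ send a polynomial to itself.

Apply $O(U)^{\otimes t}$ to a purification of a density matrix $\sigma$. Let $\mathcal F(\nu,\sigma)$ be the root fidelity between the outputs averaged over $\nu$ and over $\mu$. Define the Bures error by
$$\mathrm{bur}_t(\nu)^2=\max_\sigma\,\big(2-2\mathcal F(\nu,\sigma)\big).$$
The Fuchs–van de Graaf inequality gives $\mathrm{bur}_t(\nu)^2\le2\,\mathrm{par}_t(\nu)$.

Let $\mathcal V$ send a vector $\psi$ to the function $U\mapsto O(U)^{\otimes t}\psi$. The isometries $\mathcal V$ and $J\mathcal V$ dilate the two averaged channels. By Uhlmann's theorem,
$$\mathcal F(\nu,\sigma)=\max_{B}\ \mathrm{Re}\,\mathrm{tr}\big[\sigma\,\mathcal V^\dagger (J^\dagger B\otimes I)\mathcal V\big],\tag{3.1}$$
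where $B$ ranges over contractions $\mathcal P_t\to J\mathcal P_t$. The next lemma is the continuity of Stinespring dilations [KSW08], in the form we need.

**Lemma 3.4 (A nearby isometry).** Suppose $\mathrm{bur}_t(\nu)\le\delta$. There is an isometry $\tilde J:\mathcal P_t\to L^2(\nu)\oplus\mathcal P_t$ such that $H=J-\tilde J$ has the following property. For every finite-dimensional unitary representation or anti-representation $\varrho$ with entries in $\mathcal P_t$, and every vector $\psi$,
$$\big\|(H\otimes I)\,[U\mapsto\varrho(U)\psi]\big\|\le\delta\|\psi\| .$$

*Proof.* By the minimax theorem, a single $B$ makes the expression in (3.1) at least $1-\delta^2/2$ for all $\sigma$. Put $\tilde J=B\oplus\sqrt{I-B^\dagger B}$. Then
$$\|H\mathcal V\|^2=\|2I-2\,\mathrm{Re}\,\mathcal V^\dagger (J^\dagger B\otimes I)\mathcal V\|\le\delta^2.$$
By Schur orthogonality, a representation with entries in $\mathcal P_t$ is a summand of a multiple of $\pi^{\otimes t}$. Transposing, an anti-representation is a summand of a multiple of $(\pi^T)^{\otimes t}$. Both tensor powers are summands of $O^{\otimes t}$. ∎

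## 4 New lemmas

### 4.1 A bias that parallel queries cannot reuse

Let $\Gamma$ be a bipartite graph with edge set $E$. Define an ensemble $\mathcal L(\Gamma,j,\rho)$ of sign strings by sampling, independently:

- uniform signs $y_{u,1},\dots,y_{u,j}$ for each left vertex $u$;
- a uniform sign $w_v$ for each right vertex $v$;
- a sign $\zeta_e$ of mean $\rho$ for each edge $e$.

For $e=uv$, set
$$s_u=\prod_{a=1}^j y_{u,a},\qquad x_e=s_u\,w_v\,\zeta_e .$$
The oracle string is $f=(y,x)$. We bound its parallel error using two lemmas. The first uses color coding [AYZ95].

**Lemma 4.1 (Hamming spheres).** On a finite family of VC dimension at most $\Delta$, the matrix $A_n(S,S')=\mathbf 1[|S\triangle S'|=n]$ satisfies $\gamma_2(A_n)\le(2\mathrm e\sqrt\Delta)^n$ for all $n\ge1$.

*Proof.* By Theorem 3.1, $A_1=M+M^T$, where $M$ is a 0/1 matrix with at most $\Delta$ ones in each row. Hence $\gamma_2(A_1)\le2\sqrt\Delta$.

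Color the ground set independently and uniformly with $n$ colors. Let $M_b(S,S')$ indicate that $S\triangle S'$ has exactly one element of color $b$. Up to repeated rows and columns, $M_b$ is the matrix $A_1$ of the family restricted to that color. Restriction does not increase VC dimension, so $\gamma_2(M_b)\le2\sqrt\Delta$. The entrywise product of $M_1,\dots,M_n$ has expectation $(n!/n^n)A_n$, and $n^n/n!\le\mathrm e^n$. ∎

**Lemma 4.2 (Short paths).** Suppose $\Gamma$ has girth greater than $2\ell(\log_2(2c+1)+3)$. The symmetric differences of at most $c/2$ paths, each of length at most $\ell$, form a family of VC dimension at most $2c$.

*Proof.* Let $Y$ be a set of $2c+1$ edges. We extract separated clusters from it.

Choose an endpoint $o$ of a remaining edge. Let $Y_i$ be the remaining edges with both endpoints within distance $i\ell$ of $o$. Take the least $i\ge1$ with $|Y_{i+1}|\le2|Y_i|$, so that $i\le\log_2|Y|+1$. Keep $Y_i$ as a cluster, remove $Y_{i+1}$, and repeat. The union $Y'$ of the clusters has at least $|Y|/2>c$ edges.

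Consider a path of length at most $\ell$, and the earliest cluster it meets. The path lies in the ball of radius $(i+1)\ell$ about that cluster's center $o$. It therefore meets no later cluster. By the girth assumption the ball induces a tree, so the path is the symmetric difference of two paths from $o$.

For a cluster edge $e$, let $A_e$ be the set of edges of that cluster on the path from $o$ ending with $e$. A path from $o$ in the tree meets the cluster in some $A_e$ or in the empty set. Hence every member of the family meets $Y'$ in a symmetric difference of at most $c$ of the $|Y'|$ sets $A_e$. Since $|Y'|>c$, there are fewer than $2^{|Y'|}$ such sets. So $Y$ is not shattered. ∎

**Lemma 4.3 (Parallel security of the planted bias).** For $k\ge2$ there is $g_k=O(\log^2k)$ such that the following holds. If $\Gamma$ has girth greater than $g_k$, $1\le j\le k$ and $1/k\le\rho\le1$, then
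$$\mathrm{par}_k\big(\mathcal L(\Gamma,j,\rho)\big)=O(k\rho^2/j).$$

*Proof.* Put
$$c=\lfloor2k/j\rfloor,\qquad \ell=2\lceil\log_2(8k^3)\rceil,\qquad g_k=2\ell(\log_2(4k+1)+3).$$
We may assume $32\mathrm e\rho\sqrt{2c}\le1/2$, since otherwise the claim is trivial.

**Step 1: The moment matrix.** The matrix $O(f)^{\otimes k}$ is diagonal, with entries $\chi_S(f)=\prod_{a\in S}f_a$ for $|S|\le k$. It therefore suffices to bound $\gamma_2(K-I)$, where
$$K(S,S')=\mathbb E\,\chi_{S\triangle S'}(f),\qquad |S|,|S'|\le k.$$
For a set $R$ of oracle positions, let $R_E$ be its edge positions. Let $\mathcal C$ consist of the sets $R$ such that:

- every right vertex has even degree in $R_E$;
- $R$ contains all $j$ positions $y_{u,a}$ if $u$ has odd degree in $R_E$, and none of them otherwise.

Then $\mathbb E\chi_R=\rho^{|R_E|}\,\mathbf 1[R\in\mathcal C]$. The family $\mathcal C$ is closed under $\triangle$. A member $R$ is determined by $R_E$, and $|R_E|$ is even. If $|R|\le2k$, then $R_E$ has at most $c$ vertices of odd degree.

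**Step 2: Removing long paths.** Let $\Xi\subseteq E$ contain each edge independently with probability $1/16$. Then $K=\mathbb E_\Xi K_\Xi$, where
$$K_\Xi(S,S')=\mathbf 1\big[S\triangle S'\in\mathcal C,\ S_E\triangle S'_E\subseteq\Xi\big]\,(16\rho)^{|S_E\triangle S'_E|}.$$
The indicator defines an equivalence relation, and $16\rho\le1$. So $K_\Xi$ is block diagonal and positive semidefinite, with unit diagonal. In particular, $\gamma_2(K_\Xi-I)\le2$.

Call $S$ *bad* for $\Xi$ if some path of length $\ell$ has at least $\ell/2$ edges in $S_E\cap\Xi$. Trim such a path so that it begins and ends with edges of $S_E$. By the girth assumption, the trimmed path is determined by its endpoints, so there are at most $4k^2$ candidates. For every fixed $S$,
$$\Pr[S\text{ is bad}]\le4k^2\cdot2^\ell\cdot16^{-\ell/2}\le\frac1{16k^4}=:\eta .$$

Split $K_\Xi-I$ into three parts: entries with $S$ bad, entries with $S$ good and $S'$ bad, and entries with both good. For each $\Xi$, factor $K_\Xi-I$ using vectors of norm at most $\sqrt2$. Take the direct sum of these factorizations with weights $\sqrt{\Pr[\Xi]}$. This shows that the expectation of each of the first two parts has $\gamma_2$ norm at most $2\sqrt\eta$. Together they contribute at most $k^{-2}\le\rho^2$.

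**Step 3: The good part.** Fix $\Xi$, and let $S,S'$ be good sets in one block. Then
$$S_E\triangle S'_E\subseteq(S_E\cap\Xi)\cup(S'_E\cap\Xi),$$
so this difference contains no path of length $\ell$. It is therefore a forest. Having at most $c$ odd vertices, it is an edge-disjoint union of at most $c/2$ paths, each shorter than $\ell$.

Fixing $S'$ and applying Lemma 4.2, the edge parts of the good sets in the block form a family of VC dimension at most $2c$. These edge parts are distinct, and their pairwise distances are even. By Lemma 4.1, the good part of $K_\Xi-I$ has $\gamma_2$ norm at most
$$\sum_{n\ge2}\big(32\mathrm e\rho\sqrt{2c}\big)^n=O(c\rho^2).$$
Averaging over $\Xi$ completes the proof. ∎

### 4.2 Hiding a block in a random unitary

**Lemma 4.4 (Changes on a hidden subspace).** Let $U,W$ be jointly distributed unitaries with $U-W=P'(U-W)P$, where $P,P'$ are random projectors and $\|\mathbb EP\|,\|\mathbb EP'\|\le p$. Then $k$ parallel queries distinguish $U$ from $W$ with advantage at most $2\sqrt{kp}$. If the two bounds hold conditionally on $W$, the advantage is at most $8kp$.

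*Proof.* The oracles $O(U)$ and $O(W)$ agree on the kernel of $\hat P=0\oplus P\oplus\bar P\oplus\bar P'\oplus P'$. Put
$$Q=I-(I-\hat P)^{\otimes k},\qquad S=\big(O(W)^\dagger O(U)\big)^{\otimes k}.$$
Then $\|\mathbb EQ\|\le kp$. The unitary $S$ is the identity on $\ker Q$, so $S-I=Q(S-I)Q$. For any input $\psi$ this gives $\mathbb E\|(S-I)\psi\|^2\le4kp$, which proves the first claim.

For the second claim, condition on $W$. Let $M$ be the accepting projector pulled back through $O(W)^{\otimes k}$. The acceptance probabilities differ by
$$2\,\mathrm{Re}\langle QM\psi,(S-I)Q\psi\rangle+\|M(S-I)\psi\|^2 .$$
By Cauchy–Schwarz, each term has expected absolute value at most $4kp$. ∎

Fix a subspace $X\subset\mathbb C^N$ of dimension $m\le N/2$, and an orthogonal copy $X'$. For a contraction $T$ on $X$, let $\Sigma_T$ act on $X\oplus X'$ by the unitary
$$\begin{pmatrix}T&\sqrt{I-TT^\dagger}\\ \sqrt{I-T^\dagger T}&-T^\dagger\end{pmatrix}$$
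and as the identity elsewhere. Define $\mathrm{Dil}(T)=W_L\Sigma_TW_R$, where $W_L,W_R$ are fresh independent Haar samples from the unitaries that fix $X$ pointwise. Its corner $P_X\mathrm{Dil}(T)P_X$ equals $T$.

**Lemma 4.5 (Planted corners).**

1. Any $k$ queries distinguish $\mathrm{Dil}(0)$ from a Haar unitary with advantage at most $2km/\sqrt N$.
2. Let $T$ be a random partial isometry with $\|\mathbb E\,T^\dagger T\|,\|\mathbb E\,TT^\dagger\|\le p$. Then $\mathrm{Dil}(T)$ and $\mathrm{Dil}(0)$, built from the same $W_L,W_R$, satisfy the hypothesis of Lemma 4.4, even conditionally on $W_L,W_R$.
3. If $U_i=\mathrm{Dil}(T_i)$, then $\mathbb E\|P_XU_1\cdots U_rP_X-T_1\cdots T_r\|\le rm/\sqrt{N-m}$.

*Proof.* (1) Every unitary with corner $B$ has the form $W_L\Sigma_BW_R$. Indeed, polar decomposition gives a $W_L$ for which it agrees with $W_L\Sigma_B$ on $X$. By invariance, a Haar unitary thus has the law of $\mathrm{Dil}(B)$, where $B$ is the corner of a Haar unitary. Now use $\|\Sigma_B-\Sigma_0\|\le2\|B\|$ and $\mathbb E\,\mathrm{tr}B^\dagger B=m^2/N$.

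(2) The difference $\Sigma_T-\Sigma_0$ is unchanged by multiplying on the right by $T^\dagger T\oplus TT^\dagger$ and on the left by $TT^\dagger\oplus T^\dagger T$. Conjugate these projectors by $W_R^\dagger$ and $W_L$ respectively.

(3) The difference equals $\sum_{i<r}T_1\cdots T_{i-1}P_XU_i(I-P_X)U_{i+1}\cdots U_rP_X$. In term $i$, the Haar factor $W_R$ of $U_i$ acts on $X^\perp$ between two contractions of rank at most $m$ that are independent of it. The expected squared Hilbert–Schmidt norm of the term is therefore at most $m^2/(N-m)$. ∎

### 4.3 Trading queries for accuracy

Alon and Lovett replace an approximate classical design by a nearby exact one, at a dimension-dependent cost [AL13]. The next lemma reaches only a small error, but has no dependence on dimension.

**Lemma 4.6 (A nearby accurate ensemble).** Suppose $\mathrm{par}_k(\nu)\le\epsilon$ and $1\le t\le k$. There is an ensemble $\nu'$ within total variation distance $2\epsilon$ of $\nu$ with $\mathrm{bur}_t(\nu')^2\le6t/k$.

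*Proof.* Put $n=\lfloor k/t\rfloor$. We find $\nu'$ with $\mathcal F(\nu',\sigma)\ge1-3/(2n)$ for all $\sigma$.

**Step 1: Reduction to one measurement.** The total variation ball of radius $2\epsilon$ about $\nu$ is convex and weak-\* compact. The function $\mathcal F(\nu',\sigma)$ is continuous, concave in $\nu'$, and convex in $\sigma$ by (3.1). By Sion's minimax theorem, we may fix $\sigma$ before choosing $\nu'$.

By Alberti's formula [Alb83], the root fidelity of states $\omega,\omega'$ equals
$$\inf_{Y\succ0}\tfrac12\big(\mathrm{tr}\,\omega Y+\mathrm{tr}\,\omega'Y^{-1}\big).$$
For our outputs, the expression is affine in $\nu'$ and convex in $Y$. So we may also fix $Y$ first.

Measure the output of the $t$-query experiment in an eigenbasis of $Y$, and let $p_U$ be the outcome distribution. By the AM–GM inequality, it suffices to find $\nu'$ such that $p=\mathbb E_{\nu'}p_U$ and $q=\mathbb E_\mu p_U$ satisfy
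$$\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2\le3/n.\tag{4.1}$$

**Step 2: A coupling.** Running the experiment $n$ times uses at most $k$ parallel queries. We can therefore couple $U\sim\nu$ and its outcomes $\mathbf z$ with $U'\sim\mu$ and its outcomes $\mathbf z'$ so that $\Pr[\mathbf z\ne\mathbf z']\le\epsilon$.

Call $U$ *typical* if $\Pr[\mathbf z=\mathbf z'\mid U]\ge1/2$. Let $\mathcal A$ be the event that $U$ is typical and $\mathbf z=\mathbf z'$. For every $U$ we have $\Pr[\mathcal A^c\mid U]\le2\Pr[\mathbf z\ne\mathbf z'\mid U]$, so $\Pr[\mathcal A^c]\le2\epsilon$.

Let $\nu'$ be the law of the variable equal to $U$ on $\mathcal A$ and to $U'$ otherwise. It lies within $2\epsilon$ of $\nu$, and $\nu'\ge\nu/2$ on the typical set.

**Step 3: Comparing means.** For a real function $h$ on outcomes, let $p(h)$ be its mean under $p$ and $\hat h(\mathbf z)$ its empirical mean. Then
$$p(h)-q(h)=\mathbb E\,\mathbf 1_{\mathcal A}\Big[\big(p_U(h)-\hat h(\mathbf z)\big)-\big(p_{U'}(h)-\hat h(\mathbf z')\big)\Big].$$
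Given $U$, the empirical mean has variance at most $p_U(h^2)/n$. On $\mathcal A$ the sample $U$ is typical. Hence Cauchy–Schwarz gives
$$|p(h)-q(h)|\le\sqrt{2p(h^2)/n}+\sqrt{q(h^2)/n}\le\sqrt{3\big(p(h^2)+q(h^2)\big)/n}.$$
Taking $h=(p-q)/(p+q)$ yields $\sum_z(p-q)^2/(p+q)\le3/n$. This implies (4.1), since $(\sqrt p+\sqrt q)^2\ge p+q$. ∎

### 4.4 A hybrid bound for products

**Lemma 4.7 (Progress per query).** If $r\ge2$ and $\mathrm{bur}_t(\nu_i)\le\delta$ for all $i$, then
$$\mathrm{ad}_t(\nu_1*\cdots*\nu_r)\le9t\,(6\delta)^{r-1}.$$

*Proof.* We may assume $3rt\delta^{r-1}\le1$, since otherwise the bound exceeds $1$. Take $J_i,\tilde J_i,H_i$ from Lemma 3.4. They act on the variable $U_i$ of functions in $\mathcal P_t^{\otimes r}\otimes\mathcal K$, where $\mathcal K$ is the algorithm's space.

**Step 1: One Haar factor makes the others parallel.** Fix $i$, and put $A=U_1\cdots U_{i-1}$ and $B=U_{i+1}\cdots U_r$. For a vector-valued polynomial $\psi$ of degree at most $s$, let $F$ be one of
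$$\psi(AU_iB)\ \ (s\le t),\qquad \pi(B)\,\psi(AU_iB)\ \ (s<t),\qquad \pi'(A)\,\psi(AU_iB)\ \ (s<t).\tag{4.2}$$

View $F$ as a function of $U_i$, with the Haar norm. Right translation by $B$, possibly tensored with $\pi(B)$, is a unitary representation. Left translation by $A$, possibly tensored with $\pi'(A)$, is a unitary anti-representation. Both have entries in $\mathcal P_t$. So $F$ is obtained from $\psi$ by $r-1$ successive unitaries, each depending on a single $U_l$.

Applying $\tilde J_l$ turns such a unitary into an isometry. By Lemma 3.4, applying $H_l$ turns it into an operator of norm at most $\delta$. We conclude:

> $(\ast)$ Applying $H_l$ to $F$ in $h$ positions other than $i$, and $\tilde J_l$ in all remaining positions, gives a vector of norm at most $\delta^h\|\psi\|_{L^2(\mu)}$.

**Step 2: The remaining term.** Write the algorithm's current state as a function $F(U_1,\dots,U_r)$, and let
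$$\xi=\|(H_1\otimes\cdots\otimes H_r)F\|.$$
Initially $\xi\le\delta^r$. Operations between queries preserve $\xi$.

At a query, split the state into the two orthogonal parts on which $\pi$ and $\pi'$ act. On a part $\psi$, implement the query by $r$ steps, each multiplying by one $\pi(U_i)$ or $\pi'(U_i)$. Just before step $i$, the function has a form in (4.2).

Apply $H_l$ for all $l\ne i$, and write $H_i=J_i-\tilde J_i$. Step $i$ multiplies pointwise by a unitary depending only on $U_i$. It therefore preserves the norm of the $J_i$ term and the norm of the $\tilde J_i$ term. The latter is at most $\delta^{r-1}\|\psi\|$ by $(\ast)$. So the norm of their difference grows by at most $2\delta^{r-1}\|\psi\|$.

Summing over the steps and recombining the two parts, one query increases $\xi$ by at most $2r\delta^{r-1}$. At the end, $\xi\le3rt\delta^{r-1}$.

**Step 3: The advantage.** Let $F=\psi(U_1\cdots U_r)$ be the final state and $M$ the accepting projector. A product containing an independent Haar factor is Haar. Hence the signed advantage equals
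$$\int\|MF\|^2\prod_i(d\nu_i-d\mu)=\Big\langle F,\Big(\bigotimes_i\big(J_i^\dagger J_i-\tilde J_i^\dagger\tilde J_i\big)\otimes M\Big)F\Big\rangle .$$
Substitute $J^\dagger J-\tilde J^\dagger\tilde J=H^\dagger H+H^\dagger\tilde J+\tilde J^\dagger H$. This gives $3^r$ inner products, each containing at least $r$ factors $H$.

If both sides of an inner product contain a $\tilde J$, it is at most $\delta^r$ in modulus, by $(\ast)$. Otherwise one side has norm $\xi$ and the other has norm at most $1$. The total is at most $3^{r+1}rt\delta^{r-1}\le9t(6\delta)^{r-1}$. ∎

## 5 Proof of main results

For the two constructions, put $j=\lfloor t/5\rfloor$, $\beta=1/j$ and $d=k^5$.

### 5.1 The common part of the attacks

Let $\Gamma$ be a $D$-regular bipartite graph. Given any oracle string $(y,x)$, define the guiding state
$$\phi=|E|^{-1/2}\sum_{e=uv}s_ux_e\,|e\rangle .$$
It can be prepared with $j+1$ queries.

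Let $\Pi_{\rm left}$ project onto the vectors in $\mathbb C^E$ that are constant on the edges at each left vertex. Put $\Lambda=x\,\Pi_{\rm left}\,x$. Then $\Lambda\phi=\phi$, and the reflection $2\Lambda-I$ costs two queries.

In both constructions, the product oracle will satisfy
$$x_e=s_u\,\tau_e\,\zeta_e\tag{5.1}$$
for some signs $\tau_e$, where the $\zeta_e$ are independent signs of mean $\beta$. Let $\tau=|E|^{-1/2}\sum_e\tau_e|e\rangle$.

For $e=uv$ we have $(\Lambda\tau)_e=\bar\zeta_u\phi_e$, where $\bar\zeta_u$ is the average of $\zeta$ over the edges at $u$. Also $\langle\tau,\phi\rangle$ is the average of all the $\zeta_e$. Therefore
$$\mathbb E\|\Lambda\tau-\beta\phi\|^2\le1/D,\qquad \mathbb E|\langle\tau,\phi\rangle-\beta|^2\le1/D.\tag{5.2}$$

It remains to supply the projector $\Pi$. If reflecting about it and measuring it each cost at most two queries, the $\beta$-test uses at most $(1+\pi)j+3\le t$ queries.

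### 5.2 Proof of Theorem 1.4

Take $D=d$, and take $\Gamma$ of girth greater than $g_k$ from Theorem 3.2. Let $\rho=j^{-1/r}$ and $\nu=\mathcal L(\Gamma,j,\rho)$. Then $\log N=O(\log^3k)$, and Lemma 4.3 gives
$$\mathrm{par}_k(\nu)=O(k\,j^{-1-2/r})=O(k\,t^{-(r+2)/r}).$$

The product of $r$ samples has law $\mathcal L(\Gamma,j,\beta)$. So (5.1) holds with $\tau_{uv}=w_v$.

Let $\Pi$ project onto the vectors that are constant on the edges at each right vertex. This needs no queries. We have $\Pi\tau=\tau$, and the computation behind (5.2) gives $\mathbb E\|\Pi\phi-\beta\tau\|^2\le1/D$. For a uniform oracle, $\phi$ has independent uniform signs, so $\mathbb E\|\Pi\phi\|^2=1/D$.

By Lemma 3.3, the test has advantage $1-O(1/j+j/\sqrt D)$. This is at least $0.9$ for $t\ge t_0$. ∎

### 5.3 Proof of Theorem 1.1

**The Boolean parts.** Take $D=d^{r-1}$, a graph $\Gamma$ of girth greater than $g_k$, and $\rho=j^{-1/(r-1)}$. Define nested partitions of $E$:

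- $\mathcal Q_0=\{E\}$;
- $\mathcal Q_1$ groups the edges by their right endpoint;
- for $1\le i<r$, $\mathcal Q_{i+1}$ splits each block of $\mathcal Q_i$ into $d$ equal parts.

Thus $\mathcal Q_r$ consists of single edges. For every $i\ge1$, each block of $\mathcal Q_{i-1}$ splits into at least $d$ equal blocks of $\mathcal Q_i$.

Let $\Gamma_i$ be obtained by splitting the right vertices of $\Gamma$ according to $\mathcal Q_i$. Splitting does not reduce the girth. Sample $f_i\sim\mathcal L(\Gamma_i,j,\rho)$ for $i<r$, and $f_r\sim\mathcal L(\Gamma_r,j,1)$. The string $f_r$ is exactly uniform, because each edge of $\Gamma_r$ has its own right sign.

Let $w_i:E\to\{\pm1\}$ record the right signs used for $f_i$. It is constant on the blocks of $\mathcal Q_i$. The product $f_1\cdots f_r$ satisfies (5.1), with $\tau_e=\prod_iw_i(e)$ and $\beta=\rho^{r-1}$.

**The unitary parts.** Let $\Pi_i$ project onto the vectors constant on the blocks of $\mathcal Q_i$. Put
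$$X=\mathbb C^E\otimes(\mathbb C^d)^{\otimes r},\qquad m=\dim X,\qquad N_2=(k^3rm)^2 .$$
For an independent uniform basis label $\theta_i$ of $\mathbb C^d$, define the partial isometry
$$T_i=\Pi_{i-1}w_i\otimes|\theta_i\rangle\langle0|_i .$$
It acts as the identity on the other copies of $\mathbb C^d$. Let $U_i=\mathrm{Dil}(T_i)$, and let $\nu_i$ be the law of $f_i\oplus U_i$. Since $|E|=D^{O(g_k)}$, we have $\log(N_1+N_2)=O(r\log^3k)$.

**Parallel security.** Averaging over $w_i$ removes the entries of $w_i\Pi_{i-1}w_i$ between different blocks of $\mathcal Q_i$. Hence $\mathbb E\,w_i\Pi_{i-1}w_i\preceq\Pi_i/d$, and $\|\mathbb E\,T_i^\dagger T_i\|\le1/d$. Averaging over $\theta_i$ gives $\|\mathbb E\,T_iT_i^\dagger\|\le1/d$.

We pass to the Haar measure in three steps.

1. Replace $f_i\oplus U_i$ by $f_i\oplus\mathrm{Dil}(0)$. This costs at most $2\sqrt{k/d}=2k^{-2}$, by Lemma 4.5(2) and the unconditional part of Lemma 4.4.
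2. Replace $\mathrm{Dil}(0)$ by a Haar unitary. This costs at most $2k^{-2}$, by Lemma 4.5(1).
3. Replace $f_i$ by a uniform string. The unitary is now independent of $f_i$, so a distinguisher can sample it itself. The cost is $O(k\rho^2/j)$ by Lemma 4.3, and zero for $i=r$.

Since $k\rho^2/j=k\,j^{-(r+1)/(r-1)}\ge k^{-2}$, the total is $O(k\,t^{-(r+1)/(r-1)})$, with an absolute constant.

**The attack.** Identify $\mathbb C^E$ with $\mathbb C^E\otimes|0\cdots0\rangle$, and extend $\Lambda$ by zero outside it. The function $w_1\cdots w_i$ is constant on the blocks of $\mathcal Q_i$, so
$$\Pi_0w_1\cdots w_i\,\Pi_i=\Pi_0w_1\cdots w_i .$$
Writing $|+\rangle$ for the uniform superposition of edges, it follows that
$$T_1\cdots T_r=|+\rangle\langle\tau|\otimes|\theta_1\cdots\theta_r\rangle\langle0\cdots0| .$$

Let $V=U_1\cdots U_r$ and $\Pi=V^\dagger P_XV$. Reflecting about $\Pi$ costs two queries.

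The map $T_1\cdots T_r$ preserves the norm of $\tau$. So the successive images of $\tau$ under $U_r,\dots,U_1$ all lie in $X$, and $\Pi\tau=\tau$. The same map kills $\phi-\langle\tau,\phi\rangle\tau$. By Lemma 4.5(3) and (5.2),
$$\mathbb E\|\Pi\phi-\beta\tau\|\le D^{-1/2}+O(k^{-3}).$$
If instead $V$ is Haar, then $\mathbb E\|\Pi\phi\|^2=m/N_2\le k^{-6}$.

Lemma 3.3 and (5.2) now give advantage $1-O(1/j+jk^{-5/2})$. This is at least $0.9$ for $t\ge t_0$. ∎

### 5.4 Proof of Theorem 1.2 and Corollary 1.3

Replace each $\nu_i$ by the ensemble from Lemma 4.6. This changes the law of the product by at most $2r\epsilon$ in total variation. Lemma 4.7 with $\delta^2=6t/k$ gives the first bound of Theorem 1.2. Applying Lemma 4.7 to the original ensembles, with $\delta^2=2\epsilon$, gives the second.

For Corollary 1.3(1), the first bound is below $1/2$ when $t$ is a sufficiently small multiple of $k^{(r-1)/(r+1)}$. Theorem 1.1 with $t=\lceil(Ck/\epsilon)^{(r-1)/(r+1)}\rceil$ gives the converse for large $k$. For part (2), take $t=k$ in the second bound and in Theorem 1.1. ∎

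## Appendix A. Two factors on the full unitary group

*Proof of Theorem 1.5.* Put $L=\lfloor t/4\rfloor^2$, $d=k^3$ and $X=\mathbb C^L\otimes\mathbb C^{d+1}\subset\mathbb C^N$. Take $N$ even, and fix a traceless Hermitian unitary $Z$. Here $o(1)$ denotes a quantity of expected size at most $\mathrm{poly}(k)N^{-\Omega(1)}$. Choosing $N$ to be a large polynomial in $k$ makes all these terms smaller than $k^{-2}$.

For Haar $W$ and a unit vector $a$, we have $\mathbb E|\langle a,W^\dagger ZWa\rangle|^2=1/(N+1)$. The law of $W^\dagger ZWa$ is invariant under unitaries fixing $a$. Its second-moment matrix therefore has norm $O(1/N)$. In particular, $B=P_XW^\dagger ZWP_X$ has norm $o(1)$.

**The first factor.** The map
$$\tfrac12(I+Z)W(I+B)^{-1/2}+\tfrac12(I-Z)W(I-B)^{-1/2}$$
is an isometry on $X$, within $O(\|B\|)$ of $W|_X$. Extend it to a unitary $\tilde W$ with $\|\tilde W-W\|=O(\|B\|)$. By construction, $Z\tilde WX\perp\tilde WX$.

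Choose $\theta\in\{1,\dots,d\}$ uniformly. Let $S$ exchange $\tilde W|a,\theta\rangle$ with $Z\tilde W|a,0\rangle$ for every $a\in[L]$, and fix the orthogonal complement of these vectors. Set $U_1=S\tilde W$. Then
$$U_1^\dagger ZU_1|a,0\rangle=|a,\theta\rangle\quad\text{for all }a.\tag{A.1}$$

The difference $U_1-\tilde W$ is supported on the inputs
$$(\mathbb C^L\otimes|\theta\rangle)\oplus\tilde W^\dagger Z\tilde W(\mathbb C^L\otimes|0\rangle).$$
The mean of the projector onto this space has norm at most $1/d+o(1)$. The outputs lie in $\tilde WX\oplus Z\tilde WX$, whose mean projector has norm $o(1)$. By Lemma 4.4, the law $\nu_1$ of $U_1$ has $\mathrm{par}_k(\nu_1)\le2/k+o(1)$.

**The second factor.** Choose $a^*\in[L]$ uniformly, and set $U_2=\mathrm{Dil}(|a^*\rangle\langle a^*|\otimes I)$. Lemma 4.5 and the conditional part of Lemma 4.4 give $\mathrm{par}_k(\nu_2)\le8k/L+o(1)$. Both parallel errors are $O(k/t^2)$.

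**The attack.** For $V=U_1U_2$, put $Y=V^\dagger ZV$ and $\Pi=YP_XY$. Since $U_2$ is the identity on $|a^*\rangle\otimes\mathbb C^{d+1}$, equation (A.1) gives $Y|a^*,0\rangle=|a^*,\theta\rangle\in X$.

Now let $a\ne a^*$. The factor $U_2$ sends each basis vector $b$ of $X$ either to itself or to $W_Lb'$, where $b'$ is its copy in $X'$. The vector $|a,0\rangle$ is of the second kind. The unitary $U_1^\dagger ZU_1$ is traceless and independent of $W_L$. Second moments of $W_L$ therefore give
$$\mathbb E\,|\langle b|Y|a,0\rangle|^2=O\big((\dim X)^2/N\big).$$
Thus $\|\Pi|a,0\rangle\|=o(1)$. If $V$ is Haar, the same holds for every $a$.

Apply Lemma 3.3 with $\phi=L^{-1/2}\sum_a|a,0\rangle$, $\Lambda=|\phi\rangle\langle\phi|$, $\tau=|a^*,0\rangle$ and $\beta=L^{-1/2}$. The test uses at most $\pi\sqrt L+2\le t$ queries. Its advantage is at least $0.9$ for $t\ge t_0$. ∎

## Appendix B. The conversion factor for a single ensemble

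Here only uncontrolled forward queries are allowed. Let $\mathcal N_\nu=\mathbb E_\nu\,U^{\otimes k}[\cdot]\,U^{\dagger\otimes k}$.

**Proposition B.1 (Optimal power of the dimension).** Fix $k\ge2$. For any ensemble $\nu$ on $\mathrm U(N)$, the advantage of $k$ adaptive forward queries is at most $N^{2k-2}\|\mathcal N_\nu-\mathcal N_\mu\|_\diamond$. For large multiples $N$ of $k$, there is an ensemble with $\|\mathcal N_\nu-\mathcal N_\mu\|_\diamond=O_k(N^{2-2k})$ and adaptive advantage $1-O(k/N)$.

*Proof.* The upper bound is the standard teleportation argument (see, e.g., [SHH24]). Apply queries $2,\dots,k$ in advance to halves of maximally entangled states. Teleport their inputs by postselection, which multiplies the acceptance probability by exactly $N^{-2(k-1)}$.

For the example, let $U=W(U_0\oplus z\Omega)W^\dagger$. Here $W$ is Haar on $\mathrm U(N)$, $U_0$ is Haar on $\mathrm U(k)$, and $z$ is a uniform phase. The diagonal matrix $\Omega$ contains each $k$-th root of unity $N/k-1$ times.

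The power $U^k$ is scalar on a uniformly random subspace of codimension $k$. So $\mathbb E|\langle0|U^k|0\rangle|^2=1-O(k/N)$. For Haar $U$, this quantity is $(N+k)/(N(N+1))$. This gives the adaptive advantage.

We have $\mathrm{tr}\,U^a=\mathrm{tr}\,U_0^a$ for $0<|a|<k$, and $\mathrm{tr}\,U^k=\mathrm{tr}\,U_0^k+(N-k)z^k$. The Haar expectation of a product of traces of nonzero powers, whose positive and negative exponents each total at most $k$ in size, is the same in every dimension at least $k$ [DE01]. Among these moments, our ensemble therefore differs from Haar only in $\mathbb E|\mathrm{tr}\,U^k|^2$, by $(N-k)^2$.

Let $M=(\mathbb E_\nu-\mathbb E_\mu)\,U^{\otimes k}\otimes U^{\dagger\otimes k}$. It commutes with every $W^{\otimes2k}$. The Weingarten formula [CŚ06] gives
$$M=(N-k)^2\sum_{\alpha\in S_{2k}}\sum_{\kappa}\mathrm{Wg}(\alpha^{-1}\kappa)\,\alpha ,$$
where $\kappa$ ranges over products of a $k$-cycle on each half of the tensor factors. Moreover, $|\mathrm{Wg}(\alpha)|=O_k(N^{-2k-|\alpha|})$, where $|\alpha|$ is the transposition length [CŚ06].

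Suppose $\alpha$ moves $c$ points from the first half to the second. Then $|\alpha^{-1}\kappa|\ge c$. Under the correspondence $A\otimes B\mapsto A[\cdot]B$, the permutation $\alpha$ becomes a map that traces out $c$ registers and inserts $c$ identity matrices, up to permutations on the left and right. Its diamond norm is at most $N^c$. Every term thus contributes $O_k(N^{2-2k})$. ∎
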